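# Resolution-Exact Path Planning for SE(3) Robots with Semi-Algebraic Velocity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rigid spatial robot whose velocity, measured in its own frame, must lie in a semi-algebraic set $U$. It moves among static polyhedral obstacles in a bounded workspace. Forward-only cars, steerable needles and kinematic aircraft models are examples. To report NO-PATH for such a robot, a planner must know when to stop searching. We solve this problem without perturbing $U$ and without assuming controllability.

1. Let $U$ be defined by integer polynomials of fixed degree with coefficients of size at most $M$. We prove that every admissible path in a workspace of radius $L$ can be replaced by an admissible path of length polynomial in $M$, $L$ and $1/\varepsilon$. The new path has the same start, stays within $\varepsilon$ of the old one, and ends within $\varepsilon$ of its end.
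2. We deduce a resolution-exact planner with a goal tolerance. Its running time is polynomial in the same quantities and the input size.
3. We construct a computable compact convex set $U$ for which no such planner exists.

The exponents are large, and bounds on acceleration are not treated.

## 1 Introduction

A path planner should find a path when there is one and say so when there is none. Resolution-exactness [16] makes this demand compatible with numerical computation: the planner must always halt, but it may give either answer when the best clearance is close to an input parameter $\varepsilon$. Zhang, Chiang and Yap [18] designed such a planner for a triangular robot that can move in every direction of $SE(3)$. They close by listing rigorous subdivision planning under nonholonomic and dynamic constraints as open. We settle the theoretical side of the nonholonomic question for a rigid body with semi-algebraic constraints on its body velocity.

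A **pose** is an element $g=(R,p)$ of $SE(3)$, and $p$ is its position. A **twist** is an element $\xi=(\omega,v)$ of the Lie algebra $\mathfrak g\cong\mathbb R^6$. A **path** is a solution of $\dot\gamma=\gamma u$ on a bounded interval, where the **control** $u(t)\in\mathfrak g$ is integrable. Its **length** is $\int\|u\|$. It is **admissible** if $u(t)\in U$ almost everywhere. A **screw path** is an admissible path with piecewise constant control.

We say that $U$ has **format** $(\Delta,M)$ if it is a Boolean combination of sign conditions on integer polynomials of degree at most $\Delta$, with coefficients of absolute value at most $M$. The set $U$ need not be convex, closed or symmetric. With $v=(1,0,0)$, typical examples are:

- the Dubins car: $\omega_1=\omega_2=0$ and $|\omega_3|\le1$;
- a bevel-tip needle: $\omega_2=0$ and $\omega_3=1$;
- an aircraft: $|\omega_1|\le1$ and $\omega_2^2+\omega_3^2\le1$.

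The robot $R_0$ is a finite union of rational simplices in the unit ball, and it contains the origin. The obstacle set $\Omega$ consists of finitely many rational simplices and the exterior of a rational box. The box lies within distance $L\ge1$ of the origin. The **clearance** of $g$ is the distance from $gR_0$ to $\Omega$. It is 1-Lipschitz for the metric $d(g,g')=\max_{\|x\|\le1}\|gx-g'x\|$.

> **Path Planning with Velocity Constraints**
> **Input:** $U$, $R_0$, $\Omega$, rational poses $\alpha,\beta$, and a rational $\varepsilon>0$.
> **Output:** a screw path from $\alpha$, or NO-PATH.

An **$(a,b)$-path** is an admissible path from $\alpha$ that has clearance at least $a$ throughout and ends within $d$-distance $b$ of $\beta$.

**Definition 1.** A planner is **resolution-exact** with constant $K>1$ if it always halts and satisfies two conditions.

- **(Path)** If a $(K\varepsilon,\varepsilon/K)$-path exists, it outputs a path.
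- **(NoPath)** Every path it outputs is an $(\varepsilon/K,K\varepsilon)$-path. If there is no such path, it therefore outputs NO-PATH.

We give the goal a tolerance because the reachable set may have empty interior. There is no tolerance on $U$, and (Path) places no limit on length.

### 1.1 What is a Horizon?

A **horizon** is a length $T$, computable in advance, such that paths longer than $T$ achieve nothing new at resolution $\varepsilon$. Given a horizon, planning reduces to a finite search.

An unconstrained robot has a horizon because a path that visits a small box twice can be cut short. This argument fails under velocity constraints. The two visits differ slightly, and the robot may be unable to make up the difference. That difference may even be its only way to advance. If the only twist is $((0,0,M),(0,0,1))$, the robot nearly returns after each turn, and rising by one unit takes length at least $M$. So the horizon must grow with $M$.

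### 1.2 Challenges in Bounding the Horizon

**(C1)** Deleting a near-loop creates an error that must be repaired. We use the repeated loops themselves for this. Slight changes to them let the robot move both ways in every direction of some subalgebra of $\mathfrak g$.

**(C2)** A path may stay extremely close to a coset of a proper subgroup and drift across the cosets at an arbitrarily small rate. We reproduce this drift at an inverse-polynomial rate with other twists from $U$. This uses semi-algebraicity.

**(C3)** The relevant subgroup can change arbitrarily often. Each simplification loses a polynomial factor, so only boundedly many rounds are affordable. We use six, one for each dimension of $\mathfrak g$.

### 1.3 Literature Review

Complete algorithms are known for particular systems. Fortune and Wilfong [6] decide bounded-curvature reachability in the plane. Approximation algorithms exist for bounded curvature [8,15] and for point masses with bounded acceleration [4]. Krishna et al. [12] decide reachability for finitely many constant translational velocities among closed polytopes. A robot that is small-time locally controllable can follow any collision-free path approximately [9,13].

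General methods leave the horizon to the user. The search of Barraquand and Latombe [1] succeeds once its parameters are fine enough, and Yershov and LaValle [17] give general conditions for guarantees of this kind. Paden and Frazzoli [14] use a user-specified horizon that grows with the resolution. The certifiable needle planner of Fu, Salzman and Alterovitz [7] takes a maximum length as input. In verification, unbounded-time reachability becomes decidable for systems that are robust to perturbations of the dynamics; see Blanc and Bournez [3]. Such a perturbation can turn a rotation into a screw, and so can change what our robot reaches. We know of no earlier computable horizon for general semi-algebraic $U$.

Several of our tools are classical. Obtaining reversibility from recurrence goes back to Jurdjevic and Sussmann [11]. Enlarging a control set by the directions it can simulate is the Lie saturation method of Jurdjevic and Kupka [10]. Steering by commutators comes from the standard proof of Chow's theorem [9]. Our contribution is a form of saturation that respects obstacles and has polynomial cost.

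### 1.4 Overview of Paper

Section 2 states the Horizon Theorem and derives it from three lemmas. Section 3 gives the planner, and Section 4 the impossibility result. We conclude in Section 5. Appendix A contains auxiliary facts, and Appendix B proves the three lemmas.

## 2 The Horizon Theorem

### 2.1 A Metric in which Errors Do Not Grow

The **spatial velocity** of a curve $x$ in $SE(3)$ is $\dot xx^{-1}$. Let $D(g,g')$ be the infimum of $\int\|\dot xx^{-1}\|$ over curves from $g$ to $g'$, and put $|E|=D(I,E)$. This metric is right-invariant, so $D(g,g')=|g'g^{-1}|$. Moreover,
$$|EE'|\le|E|+|E'|,\quad |E^{-1}|=|E|,\quad |\exp\xi|\le\|\xi\|,\quad |gEg^{-1}|\le\|\mathrm{Ad}_g\|\,|E|.$$
Here $\|\mathrm{Ad}_{(R,p)}\|\le1+\|p\|$. Near the identity, $\|\log E\|\le2|E|$. If the position of $g$ has norm at most $L$, then
$$d(g,g')\le(L+2)\,D(g,g'),\qquad D(g,g')=O(L)\,d(g,g').\tag{1}$$

**Lemma 1 (Perturbation).** *Let $\gamma,\gamma'$ have controls $u$ and $u+\nu$. Then $E=\gamma'\gamma^{-1}$ satisfies*
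$$\dot E=EZ,\qquad Z=\mathrm{Ad}_\gamma\nu .$$
*Over any time interval, $|E|$ changes by at most $a=\int\|Z\|$. If $E$ starts at $I$ and $a$ is small, then $E=I+\int Z+O(a^2)$, and $\log E$ lies in every subalgebra containing the values of $Z$.*

*Proof.* Differentiation gives the equation. The curve $E^{-1}$ has spatial velocity $-Z$, which gives the bound. The last two claims follow from the Picard and Magnus expansions. ∎

Thus two paths with the same control remain at constant $D$-distance, and errors made at different times simply add. The lemma also covers inserting an arc into $\gamma'$, since we may let $\gamma$ pause.

**Theorem 1 (Horizon Theorem).** *For every $\Delta$ there is a constant $c$ with the following property. Let $U$ have format $(\Delta,M)$, let $L\ge1$, and let $0<\varepsilon\le1$. Let $\gamma_0$ be an admissible path whose positions have norm at most $L$, and let $\Gamma$ be its set of poses. Then some screw path with the same start has length at most*
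$$(2ML/\varepsilon)^c,$$
*stays within $D$-distance $\varepsilon$ of $\Gamma$, and ends within $D$-distance $\varepsilon$ of the end of $\gamma_0$.*

**Conventions for the proof.** Put $Q=\lceil Q_0(M+L/\varepsilon)\rceil$. Constants, including those in $O(\cdot)$, depend only on $\Delta$ and on constants fixed earlier. Named exponents are positive integers. Only finitely many constants occur, and $Q_0$ is chosen last, large compared with all of them.

Distances between poses refer to $D$. All our paths stay within $O(1/Q)$ of $\Gamma$. Hence $\mathrm{Ad}_g^{\pm1}$ and $\mathrm{Ad}_{g^{-1}g'}$ have norm at most $Q$ for their poses $g,g'$. For $\rho\le1$, these poses can be partitioned into $(Q/\rho)^{O(1)}$ **cells** of diameter at most $\rho$.

To **loop-erase** a sequence of poses, jump from its first term to the last term in the same cell, step to the next term, and repeat. The numbers of jumps and of steps are each at most the number of cells.

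### 2.2 Tame Sets

A subset of $\mathbb R^n$ with $n\le c$ is **$c$-tame** if it has format $(c,Q^c)$. The number of polynomials is unrestricted, and "tame" means $O(1)$-tame. Points and functions are tame when their singletons and graphs are. We identify a subspace with its orthogonal projection matrix. There are finitely many $c$-tame subalgebras, and they form a $c$-tame set. We use two standard facts.

**(T1)** A set defined from tame sets by a first-order formula of bounded length is tame. This is quantifier elimination [2, Theorem 14.16]. For boundedly many variables and bounded degree, the output degrees are bounded and the bit sizes grow by a bounded factor, regardless of the number of polynomials.

**(T2)** A nonempty tame set contains a tame point, by definable choice [5, Chapter 6] and (T1). A nonzero tame number has absolute value between $Q^{-O(1)}$ and $Q^{O(1)}$, by Cauchy's root bound.

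### 2.3 Reversible Subalgebras and Chains

Write $x\Rightarrow_c y$ if, for every $0<\delta\le1/Q$, there is a screw path from $x$ of length at most $\delta^{-c}$ that stays within $c/Q$ of $\Gamma$ and ends within $\delta$ of $y$. Since errors add, $Q^{O(1)}$ such relations can be composed at the price of a larger constant.

A subalgebra $\mathfrak f$ is **$c$-reversible at $x$** if it is $c$-tame and
$$x\Rightarrow_c x\exp\xi\qquad\text{for all }\xi\in\mathfrak f\text{ with }\|\xi\|\le Q^{-c}.$$
Left multiplication preserves controls. Hence $\mathfrak f$ is then $O(1)$-reversible at every pose within $O(1/Q)$ of $x$.

Let $W$ consist of $0$ and the positive multiples of elements of $U$. Let $C_{\mathfrak f}$ be the closure of $W+\mathfrak f$. This cone is invariant under adding elements of $\mathfrak f$. Write $u=u^\parallel+u^\perp$ for the orthogonal decomposition with $u^\parallel\in\mathfrak f$.

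A **$c$-segment** is a path, possibly of duration zero, together with a subalgebra $\mathfrak f$, its **label**, such that:

- **(S1)** $\mathfrak f$ is $c$-reversible at every pose of the path;
- **(S2)** the control lies in $C_{\mathfrak f}$;
- **(S3)** the **cost** $\int\|u^\perp\|$ is at most $Q^{-2}$.

A **$c$-chain** is a concatenation of at most $Q^c$ $c$-segments. A chain need not be admissible. It may also be arbitrarily long, because motion along a label costs nothing.

For subspaces $V,V'$, let $\operatorname{gap}(V,V')$ be the largest distance from the unit ball of $V$ to $V'$. It is a metric on subspaces of equal dimension, and it equals 1 when $\dim V>\dim V'$. The **deviation** of a sequence $B$ of segments from $V$ is
$$\operatorname{dev}(B,V)=\sum_{\text{segments}}\Big(\operatorname{gap}(\mathfrak f,V)+\int\operatorname{dist}(u^\perp,V)\Big).$$
If all labels lie in $V$, this equals $\int\operatorname{dist}(u,V)$. If $B$ has at most $n$ segments, then
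$$\operatorname{dev}(B,V')\le\operatorname{dev}(B,V)+2n\operatorname{gap}(V,V').\tag{2}$$
A $c$-chain is **$(s,c)$-rich** if its deviation from every subalgebra of dimension less than $s$ is at least $Q^{-c}$.

### 2.4 Three Lemmas and the Induction

In each lemma, $c$ is arbitrary and $c'$ depends only on $c$ and $\Delta$.

**Lemma 2 (Simulation).** *If a $c$-chain leads from $x$ to $y$, then $x\Rightarrow_{c'}y$.*

**Lemma 3 (Creation).** *Let $1\le s\le6$. Suppose that $Q^{c'}$ consecutive $(s,c)$-rich chains have total deviation at most $Q^{-c'}$ from some subalgebra of dimension $s$. Then some subalgebra of dimension $s$ is $c'$-reversible at one of their poses.*

**Lemma 4 (Merging).** *Consider any number of consecutive $c$-chains. Suppose that each has $\mathfrak h$ as a label, that all their labels lie in $\mathfrak h$, and that their total deviation from $\mathfrak h$ is at most $Q^{-c'}$. Then their concatenation can be recut and relabelled as one $c'$-chain whose labels lie in $\mathfrak h$ and include $\mathfrak h$.*

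*Proof of Theorem 1.* We show that for $s=1,\dots,7$ there is a constant $c_s$ such that

$(*_s)$ $\quad\gamma_0$ is a concatenation of $c_s$-chains, all of which except the last are $(s,c_s)$-rich.

For $s=1$, cut $\gamma_0$ into pieces of length $Q^{-2}$ and a remainder, and label them all by $0$.

Assume $(*_s)$, and take $c'$ from Lemma 3. Group the rich chains into blocks of $Q^{c'}$. The leftover chains and the last chain form the last block. By Lemma 3, every other block either is $(s+1,O(1))$-rich or has a pose where an $s$-dimensional subalgebra is reversible. In the first case call the block *rich*. Otherwise insert a segment of duration zero with that subalgebra as its label, and call the block *marked*. All blocks $A_1,A_2,\dots$ are $O(1)$-chains. Let $c''$ be the constant that Lemma 4 gives for them.

Scan the blocks in order. If the current block $A_i$ is rich or last, keep it as a chain. Otherwise it is marked, with an $s$-dimensional label $\mathfrak h$. Let $j\ge i$ be the first index for which one of the following holds:

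- (a) $A_j$ is rich or last;
- (b) some label of $A_j$ does not lie in $\mathfrak h$;
- (c) $\operatorname{dev}(A_i\cdots A_j,\mathfrak h)>Q^{-c''}$.

The blocks $A_i,\dots,A_{j-1}$ are marked and their labels lie in $\mathfrak h$. By dimension, each has $\mathfrak h$ itself as a label. If there are any such blocks, merge them by Lemma 4. Append $A_j$ to obtain an $O(1)$-chain $A$ that has $\mathfrak h$ as a label. Resume the scan at $A_{j+1}$.

In case (a), $A$ is rich or last. In case (b), the gap from the offending label to $\mathfrak h$ is a positive tame number. If (c) holds and (b) fails, merging has not changed the deviation from $\mathfrak h$. So in cases (b) and (c) we have $\operatorname{dev}(A,\mathfrak h)\ge Q^{-O(1)}$.

Now let $V$ be a subalgebra of dimension at most $s$. Since $\mathfrak h$ is a label, $\operatorname{dev}(A,V)\ge\operatorname{gap}(\mathfrak h,V)$. This gap is 1 if $\dim V<s$. If $\dim V=s$, then (2) gives
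$$Q^{-O(1)}\le\operatorname{dev}(A,\mathfrak h)\le Q^{O(1)}\operatorname{dev}(A,V).$$
Hence $A$ is $(s+1,O(1))$-rich, which proves $(*_{s+1})$.

No chain is $(7,c)$-rich, because every chain has deviation zero from $\mathfrak g$. So $(*_7)$ says that $\gamma_0$ is a single chain. Apply Lemma 2 and take $\delta=1/Q$. The resulting screw path has length $Q^{O(1)}$, and its errors are $O(1/Q)\le\varepsilon$. ∎

## 3 The Planner

The algorithm is a forward search with pruning, in the manner of [1,14]. Theorem 1 supplies the depth at which it may stop.

**Theorem 2.** *Fix $\Delta$. For every rational $K>1$ there is a resolution-exact planner with constant $K$ for sets $U$ of format $(\Delta,M)$. Its running time is polynomial in the input size, $M$, $L$, $1/\varepsilon$ and $1/(K-1)$.*

*Proof.* Put $\mu=\min(\varepsilon,1)(1-1/K)$, so that $K\varepsilon\ge\varepsilon+\mu$ and $\varepsilon/K\le\varepsilon-\mu$. Put $\sigma=\mu/(20(L+2))$. Let $T\ge1$ be the length bound of Theorem 1 for tolerance $\sigma/2$. Let $\ell=\sigma/(CLT)$, where $C$ is a large absolute constant.

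*Steps.* We may assume that $U$ has a nonzero element. Take a grid of cubes of diameter at most $\ell$ in $\mathbb R^6$. In each cube that contains a unit vector of $W$, compute an algebraic one. This takes polynomial time in fixed dimension [2]. Let $\zeta_1,\dots,\zeta_m$ be these vectors, and put $\tau=\ell^2/m$ and $N=\lceil T/\tau\rceil$. A **step** multiplies the pose on the right by some $\exp(\tau\zeta_i)$. After rescaling time, every sequence of steps is a screw path.

*Search.* Subdivide the poses with position norm at most $L$ into boxes, for instance in the cubic model of [18]. Assign poses to boxes using numerical approximations. By (1), polynomially many boxes suffice to ensure that two poses assigned to the same box are within $D$-distance $\sigma/(N+1)$.

> Start with the empty sequence at $\alpha$. For $j=0,\dots,N$:
> 1. For each current sequence, estimate the clearance of its end pose and its $d$-distance to $\beta$, each to within $\mu/10$.
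> 2. Discard the sequences with estimated clearance below $\varepsilon+\mu/2$.
> 3. Of the rest, keep one per box.
> 4. If a survivor has estimated distance at most $\varepsilon-\mu/2$, output it and stop.
> 5. Replace the survivors by all their one-step extensions.
>
> Output NO-PATH.

There are polynomially many sequences, and each estimate takes polynomial time.

*(NoPath).* Every prefix of an output sequence survived, so its end pose has clearance at least $\varepsilon+0.4\mu$. During one step, no point of the robot moves more than $2\tau\le\mu/10$. The output is therefore an $(\varepsilon,\varepsilon)$-path.

*(Path).* Suppose that a $(K\varepsilon,\varepsilon/K)$-path $\gamma_0$ exists. Replace it by the screw path of Theorem 1, parametrized by length. Cut this path into at most $\lceil T/\ell\rceil$ intervals of length at most $\ell$. In each interval, replace every twist by a nearby $\zeta_i$, collect equal twists, and round their durations down to multiples of $\tau$.

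The integral of the control over the interval changes by at most $2\ell^2$. Hence its displacement in the body frame changes by $O(\ell^2)$, which is an error of $O(L\ell^2)$ in $D$. The total error is $O(LT\ell)\le\sigma/2$. We obtain a sequence of $n\le N$ steps whose poses $g_0,\dots,g_n$ lie within $\sigma$ of $\gamma_0$, with $g_n$ within $\sigma$ of its end.

We claim that, unless the search has already stopped, round $j\le n$ has a survivor within $(j+1)\sigma/(N+1)$ of $g_j$. By induction and right-invariance, the round begins with a sequence within $j\sigma/(N+1)$ of $g_j$. By (1), its end pose is within $d$-distance $\mu/10$ of $\gamma_0$, so it passes line 2. Line 3 keeps a sequence in the same box, which proves the claim. In round $n$, this survivor passes line 4. ∎

## 4 A Convex Velocity Set with No Planner

Convexity and computability cannot replace semi-algebraicity. We use the robot formed by the three points $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$, which are the vertices of the triangle in [18].

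**Theorem 3.** *There is a compact convex set $U\subset\mathfrak g\setminus\{0\}$, computable to any accuracy in the Hausdorff metric, for which this robot has no resolution-exact planner with any constant $K$. This holds even in the fixed workspace $[-4,4]^3$.*

*Proof.* For $n\ge1$, put
$$s_n=2^{-n},\qquad\omega_n=(1,s_n,0),\qquad\xi_n=\big(\omega_n,\,(-s_n^2,s_n,0)\big).$$
The twist $\xi_n$ is a pure rotation about an axis through $x_n=(0,0,s_n)$. Put $a_n=s_n^2\,2^{-t-4}$ if the $n$th Turing machine halts at step $t$, and $a_n=0$ if it never halts. Let $U$ be the closed convex hull of the twists $\eta_n=\xi_n+(0,a_n\omega_n)$. It is compact and computable, and all its elements have first coordinate 1.

Consider the pairing $\langle(\omega,v),(\omega',v')\rangle=\omega\cdot v'+\omega'\cdot v$. We have $\langle\xi_n,\xi_m\rangle=-(s_n-s_m)^2$. For $m\ne n$ it follows that
$$\langle\xi_n,\eta_m\rangle\le-\tfrac14\max(s_n,s_m)^2+\tfrac18s_m^2\le-\tfrac18s_n^2.\tag{3}$$

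*The obstacles.* Under $\xi_n$, the three robot points trace disjoint coaxial circles of positive radius. The distance between two points on two such circles determines their angular difference up to sign. So, up to rotation about the axis, only finitely many poses put each point on its own circle. The *tilt* $\|R^{\mathsf T}\omega_n-\omega_n\|$ takes finitely many values on these poses.

By compactness there are rationals $0<\theta\le s_n^2/16$ and $0<r\le1$ with two properties. The closed $r$-neighborhoods of the circles are disjoint. No pose that puts each point in its own neighborhood has tilt $\theta$. These conditions are first-order, so $\theta$ and $r$ can be found by search.

Using a fine grid, construct an obstacle set that contains every point at distance at least $r$ from the circles and no point at distance less than $r/2$. Along a collision-free path from $\alpha=I$, the tilt stays below $\theta$. Let $\beta$ be the translation by $(r/8)\omega_n$, and choose $\varepsilon$ with $K\varepsilon<r/8$.

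*Suppose the machine never halts.* Every $u\in U$ has the form $(1-b)\xi_n+bu'$, where $0\le b\le1$ and $u'=(\omega',v')$ lies in the closed convex hull of the other $\eta_m$. Put $z=\omega'\times x_n+v'$. Then $\|z\|\le2$ and $\omega_n\cdot z=\langle\xi_n,u'\rangle$. By (3), the height $\omega_n\cdot(gx_n)$ along a collision-free admissible path from $I$ has derivative
$$b\,(R^{\mathsf T}\omega_n)\cdot z\le b\,(-s_n^2/8+2\theta)\le0.$$
Every pose within $K\varepsilon$ of $\beta$ has greater height than $I$. Hence there is no $(\varepsilon/K,K\varepsilon)$-path.

*Suppose the machine halts at a step $t$ with $2\pi\,2^{-t}\le\varepsilon/K$.* Each full turn of $\eta_n$ translates the robot by $2\pi a_n\le\varepsilon/K$ along the axis. Stop after the last turn that does not overshoot $\beta$. The three points stay within $r/4$ of their circles, so this is a $(K\varepsilon,\varepsilon/K)$-path.

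Earlier halting can be checked by simulation. A resolution-exact planner would therefore decide the halting problem. ∎

## 5 Conclusion

**Limitations.** We have not computed the exponent in Theorem 1. Repeated quantifier elimination makes it very large, so Theorem 2 is a complexity result and does not give a practical design. The running time is polynomial in $M$, not in $\log M$. The constraint must be the same at every pose and must involve velocities only.

**Extensions and Open Problems.** The true exponent is of interest already for the needle and the aircraft. Paths can require length proportional to $M$, but their existence might still be decidable in time polynomial in $\log M$. It also remains to identify the robots with acceleration bounds or trailers that have a polynomial horizon. For them, errors can grow with time, so Lemma 1 needs a replacement.

## Appendix A: Hops, Rounding and Projection

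### A.1 Subgroups of SE(3)

For a subalgebra $\mathfrak h$, let $H$ be the group generated by $\exp\mathfrak h$. We define a number $\kappa(\mathfrak h)$ that measures how closely $H$ returns to the identity.

Suppose that the angular parts of $\mathfrak h$ form a line spanned by a unit vector $\omega$, that $(0,\omega)\notin\mathfrak h$, and that $\mathfrak h$ contains some $(\omega,v)$ with $\omega\cdot v\ne0$. Then put $\kappa(\mathfrak h)=\min(1,|\omega\cdot v|)$. In all other cases put $\kappa(\mathfrak h)=1$. The proof below shows that the choice of $v$ does not matter. The function $\kappa$ is positive and tame.

**Lemma 5 (Hops).** *Let $x,y$ be within $O(1/Q)$ of $\Gamma$, with $y\in xH$ and $D(x,y)\le\kappa(\mathfrak h)/Q^4$. Then $y=x\exp\xi$ for some $\xi\in\mathfrak h$ with $\|\xi\|\le2Q\,D(x,y)$. We call the arc $x\exp(t\xi)$, $0\le t\le1$, a* **hop**. *It stays within $2/Q^2$ of $x$.*

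*The ends of any path within $O(1/Q)$ of $\Gamma$ with control in $\mathfrak h$ can be joined by $(Q/\kappa(\mathfrak h))^{O(1)}$ hops between poses of that path.*

*Proof.* The element $g=x^{-1}y\in H$ satisfies $|g|\le Q\,D(x,y)\le\kappa(\mathfrak h)/Q^3$. Its rotation angle and translation length are at most $|g|$. For the first assertion it suffices to show that $\log g\in\mathfrak h$. Put $\mathfrak t=\{v:(0,v)\in\mathfrak h\}$. The angular parts of $\mathfrak h$ form a subalgebra of $\mathfrak{so}(3)$, of dimension 0, 1 or 3.

In dimension 0, $H$ is a vector space of translations, and the claim is clear.

In dimension 3, $\mathfrak t$ is rotation-invariant, so it is $\mathbb R^3$ or $0$. In the first case $\mathfrak h=\mathfrak g$. In the second, $\mathfrak h\cong\mathfrak{so}(3)$, so $H$ is compact and fixes a point. Then $\mathfrak h$ consists of all twists that vanish at this point. The power series for $\log g$ shows that it is such a twist.

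In dimension 1, write $\mathfrak h=\mathbb R\zeta+\mathfrak t$ with $\zeta=(\omega,v)$ and $\|\omega\|=1$. The space $\mathfrak t$ is invariant under $z\mapsto\omega\times z$. So it either contains $\omega$ or is orthogonal to $\omega$. We have $g=\exp(0,z)\exp(a\zeta)$, where $z\in\mathfrak t$ and $a=a_0+2\pi j$ with $|a_0|\le|g|$. The element $\exp(2\pi j\zeta)$ is the translation by $2\pi j(\omega\cdot v)\omega$.

If $\omega\in\mathfrak t$ or $\omega\cdot v=0$, we absorb this translation into $z$. Otherwise the translation part of $g$ has component $a(\omega\cdot v)$ along $\omega$, which forces $|a|\le Q^{-3}$ and $j=0$. In either case we may take $a=a_0$. Then $\log g=a_0\zeta+(0,V^{-1}z)$, where $V=\sum_k(a_0\,\omega\times)^k/(k+1)!$. Since $V$ preserves $\mathfrak t$, we get $\log g\in\mathfrak h$.

For the second assertion, sample the path at distances at most $\kappa(\mathfrak h)/Q^4$, and loop-erase with cells of that diameter. ∎

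### A.2 Rounding

**Lemma 6 (Rounding).** *Let $S$ be a compact tame set, and let $\tau:S\to(0,\infty)$ be a tame function, not necessarily continuous. For every $x\in S$ there is a tame $x_0\in S$ with $\|x-x_0\|<\tau(x_0)$. The tameness constant of $x_0$ depends only on those of $S$ and $\tau$.*

*Proof.* Call $t>0$ good if $S$ is covered by the open balls of radius $\tau(x_0)/2$ about the points $x_0$ with $\tau(x_0)\ge t$. Some $t$ is good, by compactness. By (T1) and (T2), some tame $t\ge Q^{-O(1)}$ is good.

Round $x$ to a tame rational point $x'$ within $t/8$ of it. The set
$$\{x_0\in S:\ \tau(x_0)\ge t,\ \|x'-x_0\|<\tfrac34\tau(x_0)\}$$
is tame and nonempty. A tame point of this set has the required property. ∎

### A.3 Projecting a Chain into a Subalgebra

Fix $c$. For a subalgebra $\mathfrak h$ and $\delta>0$, let $\lambda(\mathfrak h,\delta)$ be the least $\lambda\ge1$ such that every $c$-tame subalgebra $\mathfrak f$ satisfies:

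- (i) $\mathfrak f\subseteq\mathfrak h$ or $\operatorname{gap}(\mathfrak f,\mathfrak h)\ge1/\lambda$;
- (ii) $\operatorname{dist}(\xi,C_{\mathfrak f}\cap\mathfrak h)\le\delta\|\xi\|+\lambda\operatorname{dist}(\xi,\mathfrak h)$ for all $\xi\in C_{\mathfrak f}$.

This number is finite. Indeed, there are finitely many $\mathfrak f$. For each of them, the unit vectors of $C_{\mathfrak f}$ at distance at least $\delta$ from $C_{\mathfrak f}\cap\mathfrak h$ form a compact set disjoint from $\mathfrak h$. By (T1), $\lambda$ is a tame function of $(\mathfrak h,\delta)$.

**Lemma 7 (Projection).** *Let $B$ consist of at most $n$ consecutive $c$-segments. Suppose that $2n\delta\le Q^{-2}$ and $\operatorname{dev}(B,\mathfrak h)<\delta/\lambda(\mathfrak h,\delta)$. Then all labels of $B$ lie in $\mathfrak h$, and there is a control $u'$ with values in $\mathfrak h$ such that $\int\|u'-u\|\le2n\delta$.*

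*Run from any pose within $1/Q$ of the start of $B$, the control $u'$ gives $c_1$-segments with the same labels, where $c_1$ depends only on $c$. The deviation of any subfamily of the segments from any subspace changes by at most $2n\delta$.*

*Proof.* The labels lie in $\mathfrak h$ by (i). Replace $u^\perp$ by a nearest point $w$ of $C_{\mathfrak f}\cap\mathfrak h$, chosen semi-algebraically. Then $u'=u^\parallel+w$ lies in $C_{\mathfrak f}\cap\mathfrak h$. By (ii), the total change is at most $n\delta+\delta$.

A nearest point in a cone satisfies $\|w\|\le\|u^\perp\|$, so (S3) is preserved. By Lemma 1, the new path is within $2/Q$ of the old one, which gives (S1). The claim about deviations follows from their definition. ∎

## Appendix B: Proofs of the Three Lemmas

In this appendix, $\gamma$ denotes the path of the segment or chain under discussion.

### B.1 Proof of Lemma 2 (Simulation)

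It suffices to treat one segment, with label $\mathfrak f$. Fix $\delta\le1/Q$.

*Concentrating the cost.* Cut the segment into $N=\lceil\delta^{-2}\rceil$ intervals of equal cost $a$. If $a=0$, skip this step. Where $u^\perp\ne0$, put $\zeta=u^\perp/\|u^\perp\|\in C_{\mathfrak f}$. By Carathéodory's theorem, each interval contains at most seven times $t_j$ with weights $a_j\ge0$ such that
$$\int\mathrm{Ad}_\gamma u^\perp=\sum_j a_j\,\mathrm{Ad}_{\gamma(t_j)}\zeta(t_j),\qquad\sum_j a_j=a.$$
Replace the control by $u^\parallel$, and insert the arc $\exp(a_j\zeta(t_j))$ at time $t_j$. In Lemma 1, each interval then has $\int Z=0$ and $\int\|Z\|\le1/N$. It therefore contributes a factor $I+O(N^{-2})$ to $E$. So the new path stays within $O(1/N)\le\delta/4$ of the segment.

*Between the inserted arcs.* Here the control lies in $\mathfrak f$. By (T2), $\kappa(\mathfrak f)\ge Q^{-O(1)}$. Lemma 5 replaces each such portion by $Q^{O(1)}$ hops, with no error.

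*The inserted arcs.* By compactness, there is $\Lambda\ge1$ such that every unit vector of $C_{\mathfrak f}$ is within $1/\lceil1/\delta\rceil$ of a sum $w+e$, with $w\in W$, $e\in\mathfrak f$ and $\|w\|,\|e\|\le\Lambda$. Applying (T1) and (T2) with $\lceil1/\delta\rceil$ in place of $Q$, we may take $\Lambda\le\delta^{-O(1)}$.

Replace each $\zeta(t_j)$ by such a sum. The total error is at most $Q\cdot Q^{-2}\delta\le\delta/4$. Next replace $\exp(a_j(w+e))$ by
$$\big(\exp(a_jw/k)\exp(a_je/k)\big)^k.$$
The error is $O(Q\Lambda^2/k)$ for each of the at most $7N$ arcs. For a suitable $k\le\delta^{-O(1)}$, these errors total at most $\delta/4$.

*Removing the motion along $\mathfrak f$.* The path now consists of $\delta^{-O(1)}$ arcs of total length $\delta^{-O(1)}$, each with twist in $W$ or in $\mathfrak f$. It lies within $O(1/Q)$ of the segment, so $\mathfrak f$ is $O(1)$-reversible along it. Subdivide the arcs in $\mathfrak f$ until reversibility applies to each piece. There are $m\le\delta^{-O(1)}$ pieces. Replace each by a screw path with accuracy $\delta/(4m)$. Errors add, so the result is the required screw path. ∎

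### B.2 Steering

The next lemma is the source of reversibility. It is essential that its exponent $q$ does not depend on how tame $\mathfrak h$ is.

**Lemma 8 (Steering).** *For every $c$ there is an integer $q$ with the following property. Let $\mathfrak h$ be a $\bar c$-tame subalgebra of dimension $s\ge1$. Suppose that at least $(Q/\kappa(\mathfrak h))^q$ consecutive $(s,c)$-rich chains have all their labels and controls in $\mathfrak h$. Then $\mathfrak h$ is reversible at one of their poses, with a constant depending only on $c$, $\bar c$ and $\Delta$.*

*Proof.* The chains lie in one coset $gH$, so $\mathfrak k=\mathrm{Ad}_g\mathfrak h$ is the same at all their poses. Put $P=Q/\kappa(\mathfrak h)$ and $\rho=P^{-b}$, where $b$ is a large constant depending on $c$. In Steps 1 to 3, the implied constants depend on neither $b$ nor $\bar c$.

**Step 1: available perturbations.** Partition the ball of radius $Q$ in $\mathfrak g$ into $N=(Q/\rho)^{O(1)}$ bins of diameter at most $\rho$. Put $\eta=\rho/N$.

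Consider one chain $B$. Where $u^\perp\ne0$, put $Y(t)=\mathrm{Ad}_{\gamma}u^\perp/\|u^\perp\|$. The *mass* of a bin is the integral of $\|u^\perp\|$ over the times when $Y(t)$ lies in it. The **handles** of $B$ are the following vectors of $\mathfrak k$:

- one value of $Y(t)$ from each bin of mass at least $\eta$;
- the vectors $\mathrm{Ad}_{g_0}\zeta$, where $g_0$ starts a segment and $\zeta$ runs through an orthonormal basis of its label.

Let $Y$ be a handle and let $|a|\le\eta$. If $Y$ is of the first kind, multiply $u^\perp$ by $1+a/\text{mass}$ at the times belonging to its bin. If it is of the second kind, insert the arc $\exp(a\zeta)$ at the start of the segment. In either case Lemma 1 applies with
$$Z(t)=\varphi(t)\,Y'(t),\qquad\|Y'(t)-Y\|\le\rho,\qquad\int\varphi=a,\tag{4}$$
where $\varphi$ has constant sign and is linear in $a$. The modification preserves (S2) and at most doubles costs.

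**Step 2: the handles generate $\mathfrak k$.** Suppose that a subalgebra $\mathfrak a$ of dimension less than $s$ is within $\theta$ of every handle. Call a quantity *small* if it is at most $Q^{O(1)}(\theta+\rho)$. The bins of mass below $\eta$ have total mass at most $\rho$. Hence $\int\operatorname{dist}(\mathrm{Ad}_\gamma u^\perp,\mathfrak a)$ is small.

Put $\mathfrak a(g)=\mathrm{Ad}_g^{-1}\mathfrak a$. If $g$ moves with spatial velocity $X$, then
$$\tfrac{d}{dt}\mathrm{Ad}_g^{-1}A=-\mathrm{Ad}_g^{-1}[X,A].$$
Since $\mathfrak a$ is a subalgebra, $\mathfrak a(g)$ moves in the gap metric at speed at most $Q^{O(1)}\operatorname{dist}(X,\mathfrak a)$.

Take a segment with start $g_0$ and label $\mathfrak f$. Let $\sigma$ be the path from $g_0$ with control $u^\parallel$. Then $\gamma=F\sigma$, where $F$ has spatial velocity $\mathrm{Ad}_\gamma u^\perp$ and $|F|\le1/Q$. We can travel from $g_0$ to $\gamma(t)$ in two stages.

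1. Go to $\sigma(t)$ by $Q^{O(1)}$ hops. Their spatial velocities lie in $\mathrm{Ad}_{g_0}\mathfrak f$, whose gap to $\mathfrak a$ is small.
2. Follow $t'\mapsto F(t')\sigma(t)$ up to $t'=t$. Its spatial velocity is $\mathrm{Ad}_{\gamma(t')}u^\perp(t')$.

In both stages, $\mathfrak a(\cdot)$ moves by a small amount. Summing over the at most $Q^c$ segments shows that $\mathfrak a(\gamma(t))$ always has small gap to its initial value $\mathfrak a_0$.

The quantities $\operatorname{gap}(\mathfrak f,\mathfrak a(g_0))$ and $\int\operatorname{dist}(u^\perp,\mathfrak a(\gamma))$ are also small. Therefore $\operatorname{dev}(B,\mathfrak a_0)$ is small. Richness now gives $\theta+\rho\ge Q^{-O(1)}$.

So, for large $b$, no subalgebra of dimension less than $s$ is within $6\theta_0$ of all the handles, where $\theta_0$ is a fixed negative power of $Q$. Among the handles, choose a basis of their span with maximal volume. Repeat elements to get a tuple $(Y_1,\dots,Y_6)$. By Cramer's rule, every handle is a combination of these with coefficients in $[-1,1]$. Hence
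$$\max_i\operatorname{dist}(Y_i,\mathfrak a)\ge\theta_0\quad\text{for every subalgebra }\mathfrak a\text{ with }\dim\mathfrak a<s.\tag{5}$$

The tuples in the ball of radius $Q$ that satisfy (5) form a compact tame set. For each of them, the bracket monomials $m(Y)$ of length at most 6 span the generated subalgebra, which has dimension at least $s$. So the matrix of these brackets has a positive $s$th singular value. The minimum of this value over the set is a positive tame number, hence at least $Q^{-O(1)}$.

The brackets of our tuple lie in the $s$-dimensional algebra $\mathfrak k$. Thus every $X\in\mathfrak k$ can be written as
$$X=\sum_m z_m\,m(Y),\qquad|z_m|\le Q^{O(1)}\|X\|,\tag{6}$$
with the $z_m$ linear in $X$.

**Step 3: reaching a ball.** For a monomial $m$ of length $k$, the corresponding group commutator $\Pi_m(t)$ is a product of boundedly many factors $\exp(\pm tY_i)$. For $0\le t\le1/Q$,
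$$\Pi_m(t)=I+t^k\,m(Y)+O\big((Qt)^{k+1}\big).$$
Let $X\in\mathfrak k$ with $\|X\|\le\rho$. Let $z_m^\pm$ be the positive and negative parts of the coefficients in (6). Form the product
$$\prod_m\Pi_m\big((z_m^+)^{1/k}\big)\,\Pi_m\big((z_m^-)^{1/k}\big)^{-1}=\prod_{j=1}^J\exp(a_jY_{i_j}).\tag{7}$$
The number $J$ and the indices $i_j$ are fixed. The $a_j$ are continuous in $X$ and satisfy $|a_j|\le Q^{O(1)}\rho^{1/6}$. The product differs from $I+X$ by at most $Q^{O(1)}\rho^{7/6}$.

The *type* of a chain is the list of bins that contain its six chosen handles. A *stretch* consists of $N^6J\lceil1/\eta\rceil$ consecutive chains. Every stretch contains $J\lceil1/\eta\rceil$ chains of one type. Use the tuple of the first of these in (6) and (7), and split them, in order, into $J$ equal batches.

In every chain of batch $j$, apply (4) to its handle number $i_j$, with $a=a_j/\lceil1/\eta\rceil$. All vectors $Y'(t)$ in that batch are within $2\rho$ of $Y_{i_j}$. So the batch multiplies $E$ on the right by $\exp(a_jY_{i_j})+O(\rho|a_j|)$.

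For large $b$, we have $|E|\le1/Q$ throughout. At the end of the stretch, $\log E$ lies in $\mathfrak k$ by Lemma 1, and
$$\log E=X+e(X),\qquad\|e(X)\|\le Q^{O(1)}\rho^{7/6}\le\rho/2,$$
with $e$ continuous. Let $X'\in\mathfrak k$ have norm at most $\rho/2$. By Brouwer's theorem, the map $X\mapsto X'-e(X)$ has a fixed point in the ball of radius $\rho$. Thus one stretch can produce exactly $E=\exp X'$.

**Step 4: closing a loop.** Partition the poses into cells of diameter at most $\rho/Q^4$, and take more consecutive stretches than there are cells. This uses at most $P^q$ chains, with $q$ independent of $\bar c$. Two of the stretches start in the same cell, first at $x$ and later at $y$.

Let $\xi\in\mathfrak h$ with $\|\xi\|\le\rho/Q^5$. Then $D(y,x\exp\xi)\le2\rho/Q^4$. By Lemma 5, $x\exp\xi=(\exp X')\,y$ for some $X'\in\mathfrak k$ with $\|X'\|\le4\rho/Q^2\le\rho/2$. Produce $E=\exp X'$ in the stretch that starts at $x$, and keep the remaining controls up to $y$. The modified path leads from $x$ to $x\exp\xi$.

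This path is within $1/Q$ of the original, which gives (S1). Splitting segments in two restores (S3). Since $\mathfrak h$ is $\bar c$-tame, (T2) bounds $P$ by a fixed power of $Q$. So the modified path is a chain, with a constant depending on $c$ and $\bar c$. Lemma 2 now shows that $\mathfrak h$ is reversible at $x$. ∎

### B.3 Proof of Lemma 3 (Creation)

Take $c_1\ge c+1$ from Lemma 7. Let $q$ be the exponent that Lemma 8 gives for $c_1$. On the compact tame set of $s$-dimensional subalgebras, define the tame functions
$$n(\mathfrak h)=2Q^c\Big(\frac{Q}{\kappa(\mathfrak h)}\Big)^q,\qquad
\delta(\mathfrak h)=\frac1{4\,n(\mathfrak h)\,Q^{c+2}},\qquad
\tau(\mathfrak h)=\frac{\delta(\mathfrak h)}{4\,n(\mathfrak h)\,\lambda(\mathfrak h,\delta(\mathfrak h))}.$$

Let $\mathfrak h$ be the subalgebra in the hypothesis. Lemma 6 gives a tame $\mathfrak h_0$ with $\operatorname{gap}(\mathfrak h,\mathfrak h_0)<\tau(\mathfrak h_0)$. From now on, evaluate $n,\delta,\tau,\lambda$ at $\mathfrak h_0$. The tameness constant of $\mathfrak h_0$ does not depend on $\mathfrak h$. So by (T2) we can fix $c'$ in advance such that $n\le Q^{c'}$ and $\tau\ge Q^{-c'}$.

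Let $B$ consist of the first $\lceil(Q/\kappa(\mathfrak h_0))^q\rceil$ chains. It has at most $n$ segments. By (2),
$$\operatorname{dev}(B,\mathfrak h_0)\le\tau+2n\tau<\delta/\lambda .$$
Project $B$ into $\mathfrak h_0$ by Lemma 7. Deviations change by at most $2n\delta\le Q^{-c}/2$, so the projected chains are $(s,c_1)$-rich. By Lemma 8, $\mathfrak h_0$ is $O(1)$-reversible at one of their poses. That pose is within $1/Q$ of a pose of $B$, where $\mathfrak h_0$ is therefore also $O(1)$-reversible. Enlarging $c'$ completes the proof. ∎

### B.4 Proof of Lemma 4 (Merging)

Put $\rho=\kappa(\mathfrak h)/(4Q^4)$ and $\delta=\rho/(4Q^{c+1})$. Since $\mathfrak h$ is $c$-tame, we can fix $c'$ with $Q^{-c'}<\delta/\lambda(\mathfrak h,\delta)$.

In the $i$th chain, choose a pose $x_i$ on a segment labelled $\mathfrak h$. Call the portion from $x_i$ to $x_{i+1}$ a *leg*. A leg has at most $2Q^c$ segments, so Lemma 7 applies to it and to any part of it.

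Loop-erase the sequence $(x_i)$ with cells of diameter at most $\rho$. This cuts the path into its two end portions, $Q^{O(1)}$ legs, and $Q^{O(1)}$ *returns*. A return runs from some $x_a$ to some $x_b$ in the same cell, where $a\le b$. Keep the labels on the end portions and on the legs. We show that each return is a single segment with label $\mathfrak h$.

Conditions (S2) and (S3) are immediate, and (S1) is clear when $a=b$. So let $y$ lie on the leg from $x_i$ to $x_{i+1}$, with $a\le i<b$. We must show that $\mathfrak h$ is $O(1)$-reversible at $y$.

Let $\bar\gamma$ be the path through $y$ whose control is the orthogonal projection of $u$ onto $\mathfrak h$. It lies in $yH$. By Lemma 1, it stays within $Q^{1-c'}\le\rho$ of $\gamma$. Let $\bar x_j$ be its pose corresponding to $x_j$. The following moves are $O(1)$-chains with control in $\mathfrak h$.

- **From $\bar x_j$ to $\bar x_l$, when $x_j$ and $x_l$ share a cell.** These poses are within $3\rho$ of each other, so a hop joins them. The hop is a segment labelled $\mathfrak h$, because $\mathfrak h$ is reversible near $x_j$.
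- **From $\bar x_j$ to $\bar x_{j+1}$.** Run the projected control of the leg from $\bar x_j$. It ends in $yH$, within $2\rho$ of $x_{j+1}$ and hence within $3\rho$ of $\bar x_{j+1}$. Finish with a hop.
- **From $y$ to $\bar x_{i+1}$.** Do the same with the part of the leg after $y$.
- **From $\bar x_i$ to $y$.** Project the part of the leg before $y$, and place the projected path so that it ends at $y$. It then starts in $yH$ within $2\rho$ of $\bar x_i$. Precede it by a hop.

Now loop-erase the sequence $x_{i+1},\dots,x_b,x_a,\dots,x_i$. Each jump and each step is realized by one of the first two moves. Adding the last two moves gives an $O(1)$-chain from $y$ back to $y$ that passes through $\bar x_i$.

Let $\xi\in\mathfrak h$ with $\|\xi\|\le Q^{-2}$. Put $\xi'=\mathrm{Ad}_{\bar x_i^{-1}y}\,\xi$, which lies in $\mathfrak h$. Insert the arc $\exp\xi'$ at $\bar x_i$, as a segment labelled $\mathfrak h$. The rest of the chain is multiplied on the left by $E=y(\exp\xi)y^{-1}$, and $|E|\le1/Q$. We obtain an $O(1)$-chain from $y$ to $y\exp\xi$. By Lemma 2, $\mathfrak h$ is $O(1)$-reversible at $y$. Enlarging $c'$ completes the proof. ∎
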